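\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathbb U}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Ls}{\mathcal R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{A Conservation Law for State Quantizers and One-Bit Reinforcement Learning for Ergodic Control of Stable Nondegenerate Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled diffusion on $\R^d$ is observed every $h$ time units through a fixed memoryless $m$-bit quantizer, and the controller may remember what it has seen. We determine which excess ergodic costs, as functions of $h$, such a quantizer can deliver. Our models have bounded Lipschitz data, an uncontrolled uniformly elliptic diffusion matrix, and a drift that points inward at infinity. The worst-case excess cost $\Ls(h)$ of every quantizer satisfies $\Ls(h)\gtrsim\sqrt h$ and $\int_0^1\Ls(h)^{-2}dh\lesssim m$. Conversely, every nondecreasing profile obeying these two constraints is achieved, up to a constant, by an $m$-bit quantizer that depends on the model only through the dimension and the bounds on the data. In particular, for each $\beta>1/2$, one partition of $\R^d$ into two Borel sets gives excess cost $O(\sqrt h\log^\beta(1/h))$ as $h\to0$, and no finite partition does so for $\beta=1/2$. The same integral test, with squared rates, holds for each control-affine model with quadratic control cost and nonconstant optimal feedback. A model-free Q-learning algorithm, which sees only the symbols and the incurred costs and uses a finite but exponentially large table, converges almost surely and achieves these rates.
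\end{abstract}

\section{Introduction}

We ask how much a controller must be told about the state of a diffusion in order to control it, and to learn to control it, almost optimally. The state satisfies
\begin{equation}\label{sde}
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\R^d ,
\end{equation}
and the controller receives only the symbols $\phi(X_{kh})$, where $\phi$ takes finitely many values.

This is the information structure of the quantized Q-learning algorithm of Bayraktar, Kara, Pradhan and Y\"uksel \cite{BKPY}, which builds on \cite{BK,KSY,PY}. There, as in the discrete-time average cost theory of \cite{KYavg}, near optimality comes from refining the quantizer. The number of bins tends to infinity, and a grid of mesh $\Delta$ needs at least order $\Delta^{-d}$ of them. We show that refinement is unnecessary when the controller has memory. Two bins, chosen once, suffice in every dimension and for every accuracy as $h\to0$. We also find the exact price of keeping the quantizer fixed.

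Several lines of work are related. Recent finite-sample and regret bounds for diffusions \cite{BHX,Mou,YZYZ} assume that the state is observed. Demirci, Pradhan and Y\"uksel \cite{DPY} approximate a partially observed diffusion by a finite model. Their benchmark is the partially observed optimum for a given sensor, whereas ours is the fully observed optimum.

In rate-constrained control and tracking \cite{ACK,CLU,KH}, the encoder adapts to the past. Sahai and Mitter \cite{SM} use randomly labelled lattices that need almost no memory, but the labels change with time. Our encoder is one fixed function of the current state. Such encoders cannot stabilize an unstable linear plant with unbounded noise \cite{NE}; our plants are stable, and the issue is optimality. The recovery of fine state information from a coarse record was studied for deterministic systems by Delchamps \cite{Del}, and recently in \cite{YLM}. It is also the content of Krieger's generator theorem \cite{Kri}, which concerns one transformation of finite entropy and uses the two-sided record.

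The contributions of this paper are the following.
\begin{itemize}
\item We prove a conservation law for all finite Borel quantizers and all controllers. An $m$-bit quantizer has a budget of order $m$, which must be shared among all sampling periods.
\item We show that every allocation of this budget given by a nondecreasing loss profile can be realized, up to constants. For a single bit this gives a necessary and sufficient integral test.
\item We prove the same test for each individual model with quadratic control cost, control-affine drift and nonconstant optimal feedback.
\item We show that Q-learning reaches these rates without knowledge of the model or of the quantizer.
\end{itemize}

Some ingredients are borrowed. Lemma~\ref{code} is a variant of Beck's nonrepetitive sequences \cite{Beck} and of long-distance synchronization strings \cite{HS}. Reading words from straight stretches of a random path is a device from scenery reconstruction \cite{Mat}, where it is the colouring that is unknown. Constructing irregular sets from martingales on nested grids goes back at least to Kahane \cite{Kah}. Our algorithm is a cyclic version of finite-memory Q-learning \cite{KYmem}.

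\subsection{Models, Quantized Policies, and the Ergodic Loss}

Fix $d\ge1$ and $\Lambda\ge10$. A \emph{model} $\mm=(\U,b,\sigma,c,x_0)$ consists of a compact convex action set $\U$ in the unit ball of a Euclidean space, an initial state with $|x_0|\le\Lambda$, and functions satisfying the following assumptions.
\begin{itemize}
\item[(A1)] The drift $b$, the $d\times d$ matrix $\sigma$ and the running cost $c\ge0$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz.
\item[(A2)] $\sigma\sigma^{\mathsf T}\ge\Lambda^{-1}I$.
\item[(A3)] $x\cdot b(x,u)\le\Lambda-|x|/\Lambda$ for all $x$ and $u$.
\end{itemize}
These are the assumptions of \cite{BKPY}, with ellipticity made uniform and with an explicit condition that implies their Lyapunov hypothesis. A model is \emph{quadratic} if
\[
b(x,u)=b_0(x)+b_1(x)u,\qquad c(x,u)=\tilde c(x)+|u|^2,
\]
with $b_1$ bounded by $\Lambda$ and $\Lambda$-Lipschitz.

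A control is \emph{admissible} if it is progressively measurable for a filtration $(\F_t)$ in which $W$ is a Wiener process. Its ergodic cost is
\[
\mathcal E(U)=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tc(X_t,U_t)\,dt .
\]
Let $\rho^*$ be the infimum over all admissible controls. Let $v^*$ be the optimal feedback given by the HJB equation in Section~\ref{sec:I}.

An \emph{$m$-bit quantizer} is a Borel map $\phi:\R^d\to\{0,1\}^m$. For $h\in(0,1]$, a \emph{$(\phi,h)$-policy} is a control that is constant on each $[kh,(k+1)h)$, where it is a function of $\phi(X_0),\dots,\phi(X_{kh})$ and of an $\F_0$-measurable random seed. The \emph{loss} of $\phi$ in a model, and its worst-case loss, are
\[
\Ls_\phi(h;\mm)=\inf_{(\phi,h)\text{-policies }U}\mathcal E(U)-\rho^*,
\qquad
\Ls_\phi(h)=\sup_{\mm}\Ls_\phi(h;\mm).
\]
Lower bounds on the loss therefore apply even to controllers that know the model and have unlimited memory.

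\subsection{Main Results and the Learning Algorithm}

\begin{theorem}[Conservation law]\label{main}
There is $C=C(d,\Lambda)$ such that the following hold for every integer $m\ge1$.
\begin{itemize}
\item[(i)] Every $m$-bit quantizer satisfies
\[
\Ls_\phi(h)\ge\frac{\sqrt h}{C}\quad(0<h\le1),\qquad \int_0^1\frac{dh}{\Ls_\phi(h)^2}\le Cm .
\]
\item[(ii)] Let $\eps:(0,1]\to(0,\infty)$ be nondecreasing, with
\[
\eps(h)\ge\sqrt h\quad(0<h\le1),\qquad\int_0^1\frac{dh}{\eps(h)^2}\le m .
\]
Then there is an $m$-bit quantizer, depending only on $d$, $\Lambda$ and $\eps$, such that $\Ls_\phi(h)\le C\eps(h)$ for all $h\in(0,1]$.
\end{itemize}
\end{theorem}

\begin{theorem}[Individual quadratic models]\label{quad}
The quantizer of Theorem~\ref{main}(ii) satisfies $\Ls_\phi(h;\mm)\le C\eps(h)^2$ for all $h\in(0,1]$ and all quadratic models. Conversely, if $\mm$ is quadratic and $v^*$ is not constant, there is $C_\mm<\infty$ such that every $m$-bit quantizer satisfies
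\[
\int_0^1\frac{dh}{\Ls_\phi(h;\mm)}\le C_\mm\,m .
\]
\end{theorem}

\begin{corollary}[Integral test]\label{test}
For nondecreasing $\eps:(0,1]\to(0,\infty)$, the following are equivalent:
\begin{itemize}
\item[(a)] some finite quantizer has $\Ls_\phi=O(\eps)$;
\item[(b)] some one-bit quantizer has $\Ls_\phi=O(\eps)$;
\item[(c)] $\int_0^1\eps(h)^{-2}dh<\infty$.
\end{itemize}
For a quadratic model with nonconstant $v^*$, the same holds with $\Ls_\phi(\cdot\,;\mm)=O(\eps^2)$ in (a) and (b).
\end{corollary}

\begin{proof}
Under (c), rescale $\eps$ so that the integral is at most $1$. Monotonicity gives $h/\eps(h)^2\le1$, so the upper bounds apply with $m=1$. The lower bounds show that (a) implies (c).
\end{proof}

For example, in such a quadratic model one fixed bit achieves loss $O(h\log^{1+\gamma}(1/h))$ for any given $\gamma>0$, and no finite quantizer achieves $O(h\log(1/h))$.

The whole budget can also be spent on one period $h_0$. Take $\eps=\sqrt{2h_0}$ on $(0,h_0]$ and $\eps=\sqrt2$ elsewhere. One bit then gives worst-case loss $O(\sqrt{h_0})$ at that period. By Section~\ref{sec:conv}, exact observation of the state does no better.

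\medskip
\noindent\textbf{Algorithm 1 (Cyclic Q-learning from quantizer symbols).}
\begin{enumerate}
\item Given $h$ and an accuracy $\eps\le1$, choose a finite $\eps^2$-net $\U_h\subset\U$ and an action $u_0\in\U_h$. Set $N_0=\lceil1/(\eps h)\rceil$, $N=\lceil1/(\eps^3h)\rceil$ and $Q\equiv0$. Repeat steps 2--4 along one trajectory.
\item \emph{Rest phase.} Apply $u_0$ for $N_0$ periods.
\item \emph{Working phase.} In periods $k=0,\dots,N-1$, read the symbol $Y_k$, apply an independent uniform action $\hat U_k\in\U_h$, and record the cost $\hat c_k=\int c\,dt$ incurred in that period. Put $I_k=(Y_0,\hat U_0,\dots,\hat U_{k-1},Y_k)$.
\item For each $k$, let $\nu$ be the number of visits to $(I_k,\hat U_k)$, including this one. With $Q(I_N,\cdot)=0$, update
\[
Q(I_k,\hat U_k)\leftarrow\Big(1-\frac1\nu\Big)Q(I_k,\hat U_k)+\frac1\nu\Big(\hat c_k+\min_{u\in\U_h}Q(I_{k+1},u)\Big).
\]
\item The \emph{greedy policy} of a table $Q$ runs the same cycles, and plays a minimizer of $Q(I_k,\cdot)$ in the working phase.
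\end{enumerate}
Costs are used only to update the table. The greedy policy of any fixed table is a $(\phi,h)$-policy.

\begin{theorem}[Learning]\label{learn}
Let $\phi$ be the quantizer of Theorem~\ref{main}(ii), and run Algorithm~1 with accuracy $\eps(h)\le1$. In every model, almost surely, the table converges and the greedy policies of all but finitely many iterates have ergodic cost at most $\rho^*+C\eps(h)$. In quadratic models the bound is $\rho^*+C\eps(h)^2$.
\end{theorem}

\subsection*{Notation}
The letter $C$ denotes a finite constant that depends only on $d$ and $\Lambda$ and may change from line to line. Matrices carry the operator norm, and $|E|$ is the Lebesgue measure of a set $E$. A \emph{unit cube} is an integer translate of $[0,1)^d$. Entropy $H$ and mutual information $\mathsf I$ are in bits, and $H_2$ is the binary entropy function. Integrals of losses over $h$ are upper integrals.

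\section{Planning I: Reducing Control to State Tracking}\label{sec:I}

\subsection{A Reference Diffusion and Standard Estimates}

The \emph{reference process} has generator $\frac12\operatorname{div}(\sigma\sigma^{\mathsf T}\nabla\,\cdot\,)$. Since $\sigma$ is Lipschitz, it solves \eqref{sde} with a bounded measurable drift in place of $b$. We write $\PP^0$ for its law and $P_t$ for its semigroup. The semigroup is symmetric on $L^2(\R^d)$ and preserves Lebesgue measure. We use four standard facts.

\medskip
\noindent\textbf{(F1)} For $t\le2$, its transition density satisfies Aronson's bounds \cite{Aro,Str}:
\[
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le k_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)} .
\]
The same bounds hold for \eqref{sde} under any stationary Markov control.

\medskip
\noindent\textbf{(F2)} The spectral theorem gives $\|\nabla P_tf\|_2\le Ct^{-1/2}\|f\|_2$. For both the reference and the controlled process, the Burkholder--Davis--Gundy inequality bounds the $p$th moment of the maximal displacement over a time $t\le2$ by $C_pt^{p/2}$.

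\medskip
\noindent\textbf{(F3)} Fix an admissible control and $s\ge0$. Girsanov's theorem gives an equivalent measure, also written $\PP^0$, under which $(X_{s+t})_{t\le2}$ is, given $\F_s$, the reference process started at $X_s$. Both likelihood ratios have conditional second moments at most $C$. Hence, for $\F_{s+2}$-measurable $Z\in[0,1]$,
\[
\E[Z|\F_s]\le C\,\E^0[Z|\F_s]^{1/2},\qquad \E^0[Z|\F_s]\le C\,\E[Z|\F_s]^{1/2}.
\]
Together with (F1), this gives
\begin{equation}\label{small}
\PP(X_t\in E)\le C\sup_{S\text{ unit cube}}|E\cap S|^{1/2},\qquad t\ge1 .
\end{equation}

\noindent\textbf{(F4)} Let $\V(x)=\exp(\kappa_0\sqrt{1+|x|^2})$ with $\kappa_0=\kappa_0(d,\Lambda)>0$ small. By (A3), the generator $\mathcal L_u$ of \eqref{sde} satisfies $\mathcal L_u\V\le C-\V/C$. Thus $\sup_t\E\V(X_t)\le C$ under every admissible control.

Suppose a Markov kernel $P$ satisfies $P\V\le\gamma\V+C$ with $\gamma<1$, and dominates a fixed nonzero measure on each sublevel set of $\V$. Harris' theorem \cite{HM} says that $P$ has a unique invariant law and converges to it geometrically in the $\V$-weighted norm, with constants determined by those in the hypotheses. By (F1), it applies under every stationary Markov control. With $\mu$ the invariant law,
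\begin{equation}\label{mix}
|\E_xf(X_t)-\mu(f)|\le C\V(x)e^{-t/C}\qquad\text{whenever }|f|\le\V .
\end{equation}

\subsection{The Cost of a Tracking Error}

By \cite[Theorems 3.7.11 and 3.7.12]{ABG}, there is $V\in C^2(\R^d)$ with $V(0)=0$, $V=o(\V)$ and
\[
\min_{u\in\U}\big[\mathcal L_uV(x)+c(x,u)\big]=\rho^* .
\]
Let $v^*$ be a Borel minimizer, and put $G(x,u)=\mathcal L_uV(x)+c(x,u)-\rho^*\ge0$.

\begin{lemma}\label{gap}
We have $|V|+|\nabla V|+|\nabla^2V|\le C(1+|x|)$. For every admissible control,
\begin{equation}\label{ident}
\E\int_0^Tc(X_t,U_t)\,dt=T\rho^*+\E\int_0^TG(X_t,U_t)\,dt+\E\big[V(X_0)-V(X_T)\big],
\end{equation}
and the last term is at most $C$ in absolute value. Moreover,
\begin{equation}\label{lip}
G(x,v^*(y))\le C(1+|x|+|y|)\,|x-y| .
\end{equation}
In a quadratic model, $v^*$ is locally Lipschitz and
\begin{equation}\label{sq}
G(x,u)\ge|u-v^*(x)|^2,\qquad G(x,v^*(y))\le C(1+|x|+|y|)^2|x-y|^2 .
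\end{equation}
\end{lemma}

\begin{proof}
Put $c^*(x)=c(x,v^*(x))$. Under $v^*$, It\^o's formula gives
\[
V(x)-\E_xV(X_t)=\int_0^t\big(\E_xc^*(X_s)-\rho^*\big)\,ds .
\]
By \eqref{mix}, the left side tends to $V(x)-\mu(V)$, so $\mu(c^*)=\rho^*$. The integrand is then at most $C\min(1,\V(x)e^{-s/C})$ in absolute value. Hence $|V(x)-V(0)|\le C(1+|x|)$.

Interior $W^{2,p}$ estimates for $\mathcal L_{v^*}V=\rho^*-c^*$ bound the $C^{1,1/2}$ norm of $V$ on the unit ball about $x$ by $C(1+|x|)$. Schauder estimates for
\[
\tfrac12\operatorname{Tr}(\sigma\sigma^{\mathsf T}\nabla^2V)=\rho^*-\min_u[b\cdot\nabla V+c]
\]
then bound $\nabla^2V$; see \cite[Theorems 9.11 and 6.2]{GT}. Identity \eqref{ident} follows from It\^o's formula and (F4).

The function $G$ is $b\cdot\nabla V+c$ minus its minimum over $u$. Its local Lipschitz constant in $(x,u)$ is therefore at most $C(1+|x|)$. Since $G(y,v^*(y))=0$, this proves \eqref{lip}.

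In a quadratic model put $\zeta=b_1^{\mathsf T}\nabla V$. Then $v^*$ is the projection of $-\zeta/2$ onto $\U$, and strong convexity gives the first part of \eqref{sq}. The second part follows from
\[
G(x,v^*(y))+G(y,v^*(x))=(\zeta(x)-\zeta(y))\cdot(v^*(y)-v^*(x))\le\tfrac12|\zeta(x)-\zeta(y)|^2 .\qedhere
\]
\end{proof}

\section{Planning II: Construction of the Quantizer and Its Decoder}\label{sec:II}

The next proposition is the main step toward the upper bounds. The number $\beta_j$ is the share of one bit assigned to the spatial scale $\ell_j$.

\begin{proposition}\label{track}
There is an integer $K=K(d,\Lambda)\ge64$ with the following property. Put $\ell_j=K^{-j}$ for $j\ge0$. For every sequence $\beta_j\ge0$ with $\sum_j\beta_j\le3$, there is a Borel set $A\subset\R^d$ such that, whenever $h\le\beta_J\ell_J^2$ and $t\ge2$ is a sampling time, some function $\hat X_t$ of the bits $\one_A(X_{kh})$, $t-1\le kh\le t$, satisfies
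\[
\E|X_t-\hat X_t|^4\le C\ell_J^4 .
\]
The same set and the same functions serve all models and all admissible controls. The initial state enters only through the bound $\E\V(X_t)\le C$.
\end{proposition}

We first label the lattice so that short paths reveal their position. We then write these labels into $A$ at every scale, as small perturbations of its local density. Finally we show that the labels can be read, and we decode from coarse scales to fine ones.

The constants are chosen in the following order. Let $x(\cdot)$ be any coordinate of the reference process. By (F1), there are $c_0>0$ and $C_1\ge1$, depending only on $d$ and $\Lambda$, such that
\begin{align}
\PP^0\big(x(\ell^2/2)\in E,\ |x(\ell^2)-x(\ell^2/2)|\le\ell\big)&\ge2c_0,\label{c0}\\
\E^0\exp\big(1+|x(\ell^2)-x(0)|/\ell\big)&\le C_1\label{C1}
\end{align}
for every starting point, every $\ell\le1$, and every interval $E\subset[x(0)-3\ell,x(0)+3\ell]$ of length $\ell$. Choose positive integers $B,D$ and a number $\eta>0$ with
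\begin{equation}\label{consts}
c_0B\ge4,\qquad C_1e^{-D}\le B^{-51},\qquad 2\sqrt\eta\le B^{-51},\qquad\eta\le c_0 .
\end{equation}
Lemma~\ref{code} then fixes $L$, and Lemma~\ref{read} fixes $\delta$, $K$ and $\Gamma$.

\subsection{A Labelling of the Lattice}

\begin{lemma}\label{code}
There are $L=L(B,D)$ and $s:\Z\to\{0,\dots,L-1\}$ with the following property. If $r\ge1$ and the integers $n,z_1,\dots,z_r$ satisfy
\[
\sum_{k<r}|z_{k+1}-z_k|\le Dr,\qquad 2Dr<|z_1-n|\le B^{6r},
\]
then $s(z_k)=s(n+k)$ for fewer than $r/2$ indices $k$.
\end{lemma}

\begin{proof}
Choose the letters independently and uniformly. For each $(r,n,z_1)$, consider the event that some $z_2,\dots,z_r$ violates the conclusion; call $r$ its order. There are at most $2^{(D+2)r}$ sequences and $2^r$ sets of matching indices. The sites $n+k$ are distinct and differ from all the $z_i$. The event therefore has probability at most $(2^{D+3}L^{-1/2})^r$.

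An event of order $r$ involves at most $4Dr$ letters, and each letter is involved in at most $8DrB^{6r}$ events of order $r$. Choose $\xi>0$ with $\sum_r8DrB^{6r}\xi^r\le1/2$, and give each event of order $r$ the weight $\xi^r$. The product of $(1-\text{weight})$ over all events sharing a letter with a given event of order $r$ is at least $2^{-4Dr}$.

Take $L$ so large that $2^{D+3}L^{-1/2}\le\xi2^{-4D}$. Each probability is then at most the weight of the event times that product. By the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}, any finite family of these events can be avoided. By compactness, all of them can.
\end{proof}

A \emph{cell of level $j$} is a cube $\ell_j(z+[0,1)^d)$ with $z\in\Z^d$. Its \emph{label} is $(s(z^1),\dots,s(z^d))$, which we also identify with an integer $\lambda\in\{0,\dots,L^d-1\}$.

\subsection{Writing All Scales into One Set}

For now let $K\ge64$ be any integer. We may assume that $\beta\not\equiv0$. For an absolute constant $\theta_0\le1/16$, fixed in Lemma~\ref{mart}, put
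\[
w_j=\sum_{i\ge0}2^{-|i-j|}\beta_i,\qquad \tau_j=\sum_{i\ge j}w_i,\qquad a_j^2=\theta_0\frac{w_j}{\tau_j}.
\]
Then $\tau_0\le9$ and $w_j/2\le w_{j+1}\le2w_j$. Hence $\tau_{j+1}\ge\tau_j/2$, and
\begin{equation}\label{aj}
a_j\le\tfrac14,\qquad a_{j+1}\le2a_j,\qquad\sum_{i<j}a_i^2\le\theta_0\log\frac{\tau_0}{\tau_j},\qquad\sum_ja_j^2=\infty .
\end{equation}
The last two statements follow from $\prod_{i<j}(1-w_i/\tau_i)=\tau_j/\tau_0\to0$.

Let $\psi(p)=\log\frac p{1-p}$ and $q(p)=p(1-p)$. We have $dp/d\psi=q$ and $|d\log q/d\psi|\le1$. So if $y=|\psi(p')-\psi(p)|\le1/2$, then
\begin{equation}\label{logit}
\tfrac12q(p)\le q(p')\le2q(p),\qquad \tfrac12y\,q(p)\le|p'-p|\le2y\,q(p).
\end{equation}
At level $j$, the label $\lambda$ is represented by the progression $Z_j(\lambda)=a_j(\Z+\lambda L^{-d})$. This will let us read a label without knowing what was written at coarser levels.

We define functions $p_j:\R^d\to(0,1)$, constant on cells of level $j+1$, starting from $p_{-1}=1/2$. Let $S$ be a cell of level $j$ with label $\lambda$, on which $p_{j-1}=p$. Let $p^-<p<p^+$ be determined by
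\[
\psi(p^\pm)\in Z_j(\lambda),\qquad a_j\le|\psi(p^\pm)-\psi(p)|<2a_j .
\]
Write $K(p-p^-)/(p^+-p^-)=k+\gamma$, with $k\in\{0,\dots,K-1\}$ and $\gamma\in[0,1)$. Cut $S$ into $K$ equal slabs along the first coordinate. Set $p_j=p^+$ on the first $k$ slabs. Set $p_j=p^-+\gamma(p^+-p^-)$ on the next slab, which we call \emph{exceptional}. Set $p_j=p^-$ on the rest.

The increment $g_j=p_j-p_{j-1}$ has mean zero on every cell of level $j$. Thus $(p_j)$ is a bounded martingale on each unit cube. Put $q_j=q(p_j)$ and
\[
A=\{x:p_j(x)\to1\}.
\]
By \eqref{logit}, $|g_j|\le4a_jq_{j-1}$ everywhere, and $|g_j|\ge a_jq_{j-1}/2$ off the exceptional slabs.

\begin{lemma}\label{mart}
If $\theta_0$ is small enough, then $p_j\to\one_A$ almost everywhere. Moreover, for each unit cube $S$ and each $j\ge0$,
\begin{equation}\label{neg}
\int_S(a_j^2q_{j-1}^2)^{-51}dx\le Cw_j^{-51}.
\end{equation}
\end{lemma}

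\begin{proof}
The martingale converges almost everywhere, and $\sum_j\int_Sg_j^2\le1$. The lower bound on $|g_j|$ gives $\sum_ja_j^2q_{j-1}^2<\infty$ almost everywhere. Since $\sum a_j^2=\infty$, the limit of $q_j$ is zero. So the limit of $p_j$ is $0$ or $1$.

Expand $q^{-102}$ to second order about $p_{j-1}$. The linear term has mean zero on each cell of level $j$. By \eqref{logit}, the mean of $q_j^{-102}$ on that cell is at most $(1+C_*a_j^2)q_{j-1}^{-102}$, with $C_*$ absolute. Take $\theta_0\le51/C_*$. Then \eqref{aj} gives
\[
\int_Sq_{j-1}^{-102}\,dx\le4^{102}(\tau_0/\tau_j)^{51}.
\]
Multiplying by $a_j^{-102}=(\tau_j/(\theta_0w_j))^{51}$ proves \eqref{neg}.
\end{proof}

\subsection{Reading a Label}

Let $\delta\in(0,1/2]$ and $\Gamma\ge1/\delta$. A \emph{reading} of level $j$ at time $t$ is formed as follows. Let $\bar Y$ be the average of the bits sampled during $[t,t+\delta\ell_j^2]$, and return the label $\lambda$ for which $Z_j(\lambda)$ is closest to $\psi(\bar Y)$. Ties and undefined cases are resolved by a fixed rule.

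Call a cell of level $j$ \emph{faint} if $a_j^2q_{j-1}^2\ell_j^2<\Gamma h$ on it. Call the reading \emph{faulty} if the cell of level $j$ containing $X_t$ is not faint and the reading differs from its label.

\begin{lemma}\label{read}
One can choose $\delta$, $K$ and $\Gamma$, depending only on $d$ and $\Lambda$, so that for all $j$, $h$ and $t\ge\ell_j^2/2$,
\[
\PP^0\big(\text{the reading of level $j$ at time $t$ is faulty}\ \big|\ \F_{t-\ell_j^2/2}\big)\le\eta .
\]
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $L$, $\delta$, $K$ or $\Gamma$. Write $\ell=\ell_j$. By (F1), the conditional density $\varrho$ of $X_t$ satisfies $\sum_S|S|\sup_S\varrho\le C$, where the sum is over cells of level $j$. It is therefore enough to make the probability of a wrong reading small when $X_t$ is uniform on a cell $S$ that is not faint.

Write $a=a_j$, and let $q$ be the value of $q_{j-1}$ on $S$. Since $\delta\ell^2/h\ge\delta\Gamma\ge1$, the reading uses $n\ge\delta\ell^2/(2h)$ samples.

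\emph{Step 1: the path sees one value of $p_j$.} The probability that $X_t$ is within $\delta^{1/3}\ell$ of $\partial S$ or of the exceptional slab is at most $C\delta^{1/3}+1/K$. By (F2), the probability of a displacement of $\delta^{1/3}\ell$ during the reading is at most $C\delta^{1/3}$. Outside these events the path stays in $S$, and $p_j$ has a constant value $p'\in\{p^-,p^+\}$ along it. Then $\bar Y=p'+\bar g$, where $\bar g$ is the average over the samples of
\[
g=(\one_A-p_j)\one_S .
\]

\emph{Step 2: finer levels average out.} In $L^2$ we have $g=\sum_{i>j}g_i\one_S$. By \eqref{aj} and \eqref{logit}, $|g_i|\le4^{i-j+1}aq$ on $S$. Since $g_i\one_S$ has mean zero on each cell of level $i$, the Poincar\'e inequality and (F2) give
\[
|\langle g_i\one_S,P_uf\rangle|\le C\ell_i\|g_i\one_S\|_2\|\nabla P_uf\|_2\le C\ell_iu^{-1/2}\|g_i\one_S\|_2\|f\|_2 .
\]
Also $P_u$ is a contraction. Taking the geometric mean of the two bounds,
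\[
\|P_u(g_i\one_S)\|_2\le C(\ell_i/\sqrt u)^{1/2}\|g_i\one_S\|_2 .
\]
Because $\sqrt K\ge8$, the sum over $i>j$ is geometric, and
\[
\langle g,P_ug\rangle=\|P_{u/2}g\|_2^2\le Ca^2q^2|S|\,\frac{\ell}{K\sqrt u}.
\]
Dominate the uniform law on $S$ by $|S|^{-1}$ times Lebesgue measure, which is invariant. Using $\|g\|_2^2\le|S|$, we get
\begin{equation}\label{var}
\E^0\bar g^2\le\frac1n+\frac{2}{n|S|}\sum_{k=1}^n\langle g,P_{kh}g\rangle
\le Ca^2q^2\Big(\frac1{\delta\Gamma}+\frac1{K\sqrt\delta}\Big).
\end{equation}

\emph{Step 3: choice of constants.} Distinct progressions $Z_j(\lambda)$ are at least $aL^{-d}$ apart. By \eqref{logit}, the reading is correct if the events of Step 1 do not occur and $|\bar g|\le aqL^{-d}/16$. By Chebyshev's inequality, the probability of a wrong reading is at most
\[
C\delta^{1/3}+\frac1K+CL^{2d}\Big(\frac1{\delta\Gamma}+\frac1{K\sqrt\delta}\Big).
\]
Choose $\delta$ small, and then $K$ and $\Gamma$ large.
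\end{proof}

\subsection{The Decoder}

\begin{proof}[Proof of Proposition~\ref{track}]
Write $\ell_*=\ell_J$. Choose $r_0=r_0(d,\Lambda)$ so that
\begin{equation}\label{r0}
2Dr+1\le B^r\quad\text{and}\quad2KB^{2r}\le B^{5(r-1)}\qquad\text{for }r\ge r_0 .
\end{equation}
Let $r_1$ be the largest integer with $K^2\ell_*^2B^{3r_1}\le1$. If $r_1<r_0$, then $\ell_*\ge1/C$ and $\hat X_t=0$ suffices. Otherwise we estimate each coordinate $x(t)$ of $X_t$ separately, using the corresponding letter of each reading.

\emph{Step 1: definition.} Set $y_{r_1+1}=0$ and run stages $r=r_1,r_1-1,\dots,r_0$. Stage $r$ uses the level $j\le J$ for which $\ell=\ell_j$ satisfies
\[
\ell_*B^r\le\ell<K\ell_*B^r .
\]
It takes readings at the times $t_k=t-(B^r+1-k)\ell^2$, $k=1,\dots,B^r$. All their samples lie in $[t-1,t]$. It then searches for an integer $n$ such that $|n\ell-y_{r+1}|\le B^{5r}\ell$ and some $r$ consecutive readings spell $s(n+1),\dots,s(n+r)$. If there is one, it takes the least and sets $y_r=n\ell$. Otherwise $y_r=y_{r+1}$. The output is $y_{r_0}$. In all cases,
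\begin{equation}\label{move}
|y_r-y_{r+1}|\le K\ell_*B^{6r}.
\end{equation}

\emph{Step 2: regular stages.} Put $z_k=\lfloor x(t_k)/\ell\rfloor$. A \emph{block} is a set of $r$ consecutive readings. Call stage $r$ \emph{regular} if the following hold.
\begin{itemize}
\item[(a)] No $X_{t_k}$ lies in a faint cell.
\item[(b)] $|x(t_k)-x(t)|\le B^r\ell$ for all $k$.
\item[(c)] In every block, fewer than $r/2$ readings are faulty and the total variation of $(z_k)$ is at most $Dr$.
\item[(d)] In some block, no reading is faulty and $z_k$ increases by exactly one at each step.
\end{itemize}
We claim that each condition fails with probability at most $CB^{-50r}$ for the reference process started anywhere at time $t-2$.

For (a), note that $w_j\ge2^{-(J-j)}\beta_J$. Hence
\[
w_j\ell^2/h\ge2^{-(J-j)}K^{2(J-j)}\ge K^{J-j}=\ell/\ell_*\ge B^r .
\]
By \eqref{neg} and Markov's inequality, faint cells occupy a fraction at most $CB^{-51r}$ of each unit cube. Each $t_k$ is between one and two time units after the start. So (F1) and a union bound over $k$ prove the claim.

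For (b), use (F2) with $p=100$ on an interval of length $B^r\ell^2$.

For (c), the reading at $t_k$ is measurable at time $t_{k+1}-\ell^2/2$. By successive conditioning in Lemma~\ref{read}, a given block has at least $r/2$ faulty readings with probability at most $2^r\eta^{r/2}$. By \eqref{C1}, its total variation exceeds $Dr$ with probability at most $(C_1e^{-D})^r$. Now use \eqref{consts} and sum over at most $B^r$ blocks.

For (d), say that step $k$ of a block succeeds if its reading is not faulty, $|x(t_k+\ell^2/2)-x(t_k)|\le\ell$, and, unless it is the first step, $z_k=z_{k-1}+1$. Condition on $\F_{t_k-\ell^2/2}$, and suppose the preceding steps of the block succeeded. By \eqref{c0} and Lemma~\ref{read}, step $k$ succeeds with probability at least $2c_0-\eta\ge c_0$. There are $\lfloor B^r/r\rfloor$ disjoint blocks, so (d) fails with probability at most
\[
(1-c_0^r)^{\lfloor B^r/r\rfloor}\le\exp(1-2^r)\le CB^{-50r}.
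\]

Regularity depends only on the path during $[t-2,t]$. By (F3), under every admissible control,
\begin{equation}\label{irreg}
\PP(\text{stage $r$ is not regular})\le CB^{-25r}.
\end{equation}

\emph{Step 3: a regular stage improves the estimate.} We show that at a regular stage,
\begin{equation}\label{ind}
|y_{r+1}-x(t)|\le\ell_*B^{5r}\quad\Longrightarrow\quad|y_r-x(t)|\le\ell_*B^{5(r-1)} .
\end{equation}
The hypothesis gives $|y_{r+1}-x(t)|\le B^{4r}\ell$. By (a), readings that are not faulty are correct. If the block in (d) starts at index $k$, it spells the required word for $n=z_k-1$. By (b),
\[
|n\ell-y_{r+1}|\le(2+B^r+B^{4r})\ell\le B^{5r}\ell .
\]
So the search finds some integer.

Now let $n$ be any integer it finds, using a block that starts at index $k$. Then
\[
|z_k-n|\le1+B^r+B^{4r}+B^{5r}\le B^{6r}.
\]
By (c), $s(z_{k+i-1})=s(n+i)$ for more than $r/2$ indices $i\le r$. Lemma~\ref{code} forces $|z_k-n|\le2Dr$. Therefore
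\[
|y_r-x(t)|\le(2Dr+1+B^r)\ell\le2K\ell_*B^{2r},
\]
and \eqref{r0} gives \eqref{ind}.

\emph{Step 4: the fourth moment.} Suppose first that $|x(t)|\le\ell_*B^{5r_1}$. If all stages are regular, the final error is at most $\ell_*B^{5r_0}$. If $r$ is the largest irregular stage, \eqref{ind} and \eqref{move} bound it by $3K\ell_*B^{6r}$. By \eqref{irreg}, this case contributes at most
\[
C\ell_*^4\Big(1+\sum_{r\ge r_0}B^{24r}B^{-25r}\Big)\le C\ell_*^4 .
\]
Suppose next that $|x(t)|>\ell_*B^{5r_1}$. The number $B^{3r_1}$ is comparable to $\ell_*^{-2}$. Hence $|x(t)|\ge\ell_*^{-7/3}/C$, and by \eqref{move} the error is at most $|x(t)|+C\ell_*^{-3}$. Since $\E\V(X_t)\le C$, this case also contributes at most $C\ell_*^4$.
\end{proof}

\subsection{Allocating the Budget}

\begin{proof}[Proof of Theorem~\ref{main}(ii) and of the upper bound in Theorem~\ref{quad}]
Put
\[
\beta_j=\ell_j^{-2}\,\big|\{h\in(0,1]:\eps(h)\le\ell_j\}\big| .
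\]
Since $\eps(h)\ge\sqrt h$, we have $\beta_j\le1$. Also
\[
\sum_j\beta_j=\int_0^1\sum_{j:\,\ell_j\ge\eps(h)}\ell_j^{-2}\,dh\le2\int_0^1\frac{dh}{\eps(h)^2}\le2m .
\]
Assign each $j$ with $\beta_j>0$ to the group $i\in\{1,\dots,m\}$ for which $2(i-1)<\beta_0+\dots+\beta_j\le2i$. Each group has total weight at most $3$. Apply Proposition~\ref{track} to each group, with the other weights set to zero. Let the indicators of the resulting sets be the bits of $\phi$.

If $\eps(h)\le1$, choose $J$ with $\ell_{J+1}<\eps(h)\le\ell_J$. Monotonicity of $\eps$ gives $h\le\beta_J\ell_J^2$. The bit whose group contains $J$ then yields
\begin{equation}\label{l4}
\E|X_t-\hat X_t|^4\le C\eps(h)^4\qquad\text{at all sampling times }t\ge2,
\end{equation}
under every admissible control. If $\eps(h)>1$, this holds with $\hat X_t=0$.

For $kh\ge2$, play $v^*(\hat X_{kh})$ on $[kh,(k+1)h)$. By (F2) and $\eps(h)\ge\sqrt h$, we have $\E|X_t-\hat X_{kh}|^4\le C\eps(h)^4$ throughout this interval. The fourth moments of $X_t$ and $\hat X_{kh}$ are at most $C$. By \eqref{lip} and the Cauchy--Schwarz inequality, $\E G(X_t,U_t)\le C\eps(h)$. In a quadratic model, \eqref{sq} gives $\E G(X_t,U_t)\le C\eps(h)^2$. Now apply \eqref{ident}.
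\end{proof}

\begin{remark}
The construction tolerates noise. Suppose each bit is flipped independently with a known probability $\gamma<1/2$, and replace $\bar Y$ by $(\bar Y-\gamma)/(1-2\gamma)$. This adds at most $(1-2\gamma)^{-2}/n$ to \eqref{var}, which a larger $\Gamma$ absorbs. So the same quantizer satisfies \eqref{l4}, with a constant that also depends on $\gamma$.
\end{remark}

\section{Planning III: The Conservation Law}\label{sec:III}

Sampling with period $h/2$ produces two interleaved streams of period $h$. If each stream suffices for accurate control, the two must share information. The entropy per sample then drops when the period is halved. Since it starts at no more than $m$, these drops sum to at most $m$.

\subsection{Entropy per Sample}

Fix $\sigma$ and an $m$-bit quantizer $\phi$. All entropies refer to the reference process on $[0,1]$, with $X_0$ uniform on $[0,1)^d$. Define
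\[
Y(h,\theta)=\big(\phi(X_t):t\in(\theta+h\Z)\cap[0,1]\big),\qquad
\Hh(h)=\int_0^hH\big(Y(h,\theta)\mid X_0\big)\,d\theta .
\]
The number of samples, integrated over $\theta\in[0,h)$, equals $1$. Hence $0\le\Hh\le m$. The record $Y(h/2,\theta)$ consists of $Y(h,\theta)$ and $Y(h,\theta+h/2)$, so
\begin{equation}\label{drop}
\Hh(h)-\Hh(h/2)=\int_0^{h/2}\mathsf I\big(Y(h,\theta);Y(h,\theta+h/2)\mid X_0\big)\,d\theta\ge0 .
\end{equation}
The integral of the left side against $dh/h$ telescopes:
\begin{equation}\label{budget}
\int_0^1\frac{\Hh(h)-\Hh(h/2)}h\,dh\le\int_{1/2}^1\frac{\Hh(h)}h\,dh\le m .
\end{equation}

For a Borel map $f:\R^d\to\{0,1\}$, write $\Xi_n(f)=(f(X_{k/n}))_{k=1}^n$.

\begin{lemma}\label{info}
For each $\kappa>0$ there is $\eta_0=\eta_0(\kappa,d,\Lambda)>0$ with the following property. Suppose that $H(\Xi_n(f)|X_0)\ge\kappa n$. Suppose also that, in some model with diffusion coefficient $\sigma$, a $(\phi,h)$-policy and a Borel map $\hat f:\U\to\{0,1\}$ satisfy
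\begin{equation}\label{guess}
\liminf_{T\to\infty}\frac1T\int_0^T\PP\big(f(X_t)\ne\hat f(U_t)\big)\,dt\le\eta_0 .
\end{equation}
Then $\Hh(h)-\Hh(h/2)\ge\kappa hn/4$.
\end{lemma}

\begin{proof}
Write $\Xi=\Xi_n(f)$. For the reference process started at $x$, let $e(x,\theta)$ be the least expected fraction of wrong entries in a guess of $\Xi$ from $Y(h,\theta)$. It is a minimum over finitely many rules, so it is measurable. Let $\bar e\le1/2$ be its average over $[0,1)^d\times[0,h)$.

We first bound $\bar e$ using the policy. For $s\ge1$, put $\theta_s=-s\bmod h$ and
\[
Z_s=\frac1n\sum_{k=1}^n\one\{f(X_{s+k/n})\ne\hat f(U_{s+k/n})\}.
\]
Given $\F_s$, these actions are functions of the symbols sampled in $[s,s+1]$. By (F3),
\[
\E\,e(X_s,\theta_s)\le\E\big[\E^0[Z_s|\F_s]\big]\le C(\E Z_s)^{1/2}.
\]
By (F4), $|X_{s-1}|\le C$ with probability at least $1/2$. Applying (F3) at time $s-1$, and then (F1), gives
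\[
\E\,e(X_s,\theta_s)\ge\frac1C\Big(\int_{[0,1)^d}e(x,\theta_s)\,dx\Big)^2 .
\]
Combine these inequalities and average over $s\in[1,T]$. As $T\to\infty$, the phase $\theta_s$ becomes uniform. Jensen's inequality and \eqref{guess} give $\bar e\le C\eta_0^{1/4}$.

For any discrete $Y$ and $Y'$, the chain rule gives
\[
\mathsf I(Y;Y'|X_0)\ge H(\Xi|X_0)-H(\Xi|Y,X_0)-H(\Xi|Y',X_0).
\]
Insert this in \eqref{drop}. By Fano's inequality for each entry of $\Xi$, and concavity of $H_2$,
\[
\Hh(h)-\Hh(h/2)\ge\frac{h\kappa n}2-\int_0^hH\big(\Xi\mid Y(h,\theta),X_0\big)\,d\theta\ge hn\Big(\frac\kappa2-H_2(\bar e)\Big).
\]
Choose $\eta_0$ so small that $H_2(\bar e)\le\kappa/4$.
\end{proof}

\begin{lemma}\label{parity}
Let $F:\R^d\to\R$ be locally Lipschitz and nonconstant. For $\omega\in[0,1)$, put
\[
f_{n,\omega}(x)=\lfloor\sqrt nF(x)+\omega\rfloor\bmod2 .
\]
There are $\kappa>0$ and $n_0$, depending only on $F$, $d$ and $\Lambda$, such that $H(\Xi_n(f_{n,\omega})|X_0)\ge\kappa n$ for all $n\ge n_0$ and all $\omega$.
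\end{lemma}

\begin{proof}
By the theorems of Rademacher and Egorov, there are $R\ge1$, $n_0\ge4$ and a bounded set $E$ of positive measure such that
\[
R^{-1}\le|\nabla F(x)|\le R,\qquad\big|\sqrt n\,(F(x+z/\sqrt n)-F(x))-\nabla F(x)\cdot z\big|\le\tfrac18
\]
for $x\in E$, $|z|\le2R$ and $n\ge n_0$.

Fix such $x$ and $n$. On $|z|\le R$, the affine function $\sqrt nF(x)+\omega+\nabla F(x)\cdot z$ covers an interval of length at least $2$. It therefore equals $1/2$ modulo $2$ at one point and $3/2$ modulo $2$ at another. On the balls of radius $1/(4R)$ about these points, $f_{n,\omega}(x+z/\sqrt n)$ equals $0$ and $1$ respectively.

By (F1), given $X_{(k-1)/n}=x$, both values of $f_{n,\omega}(X_{k/n})$ have probability bounded below, uniformly in $x\in E$, $n$ and $\omega$. Also by (F1), $\PP^0(X_t\in E)$ is bounded below for $t\in[1/2,1]$. The conclusion follows from the Markov property, which gives
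\[
H(\Xi_n(f_{n,\omega})|X_0)\ge\sum_{k=1}^nH\big(f_{n,\omega}(X_{k/n})\mid X_{(k-1)/n}\big).\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
For $\ell\in(0,1]$, consider the model with $x_0=0$ and
\[
\U=[-1,1],\qquad\sigma=I,\qquad b(x,u)=-\frac x{\sqrt{1+|x|^2}},\qquad c(x,u)=1+\ell u\chi(x),
\]
where $\chi(x)=\sin(\pi x^1/\ell)$. It satisfies (A1)--(A3), and $G=\ell(u\chi+|\chi|)$. In particular, $G\ge\ell|\chi|$ whenever $u\chi\ge0$.

Take $\ell=\sqrt h$, and let $t-kh\in[h/2,h)$. Given $\F_{kh}$, the action $U_t$ is known. By (F1) and (F3), each of the events $\chi(X_t)\ge1/2$ and $\chi(X_t)\le-1/2$ has conditional probability at least $1/C$. Hence $\E G(X_t,U_t)\ge\sqrt h/C$, and \eqref{ident} gives $\Ls_\phi(h)\ge\sqrt h/C$. This argument applies equally to sampled controllers that see the exact state.

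For the integral, take $\ell=n^{-1/2}$. Use Lemma~\ref{parity} with $F(x)=x^1$ and $f=f_{n,0}$, and put $\hat f(u)=\one\{u>0\}$. If $f(x)\ne\hat f(u)$, then $u\chi(x)\ge0$. By \eqref{small}, for $t\ge1$ and $y\in(0,1)$,
\[
\PP\big(f(X_t)\ne\hat f(U_t)\big)\le\PP(|\chi(X_t)|\le y)+\frac{\sqrt n}y\,\E G(X_t,U_t)
\le C\sqrt y+\frac{\sqrt n}y\,\E G(X_t,U_t).
\]
Fix $y$ small. There is then $\eta_1=\eta_1(d,\Lambda)>0$ such that some policy satisfies \eqref{guess} whenever $n\Ls_\phi(h)^2<\eta_1$. All these models have $\sigma=I$, so they share one function $\Hh$. By Lemma~\ref{info}, every integer $n$ with $n_0\le n<\eta_1/\Ls_\phi(h)^2$ is at most $4(\Hh(h)-\Hh(h/2))/(\kappa h)$. Consequently,
\begin{equation}\label{point}
\frac{\eta_1}{\Ls_\phi(h)^2}\le n_0+1+\frac4\kappa\cdot\frac{\Hh(h)-\Hh(h/2)}h .
\end{equation}
Integrate over $h$ and use \eqref{budget}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{quad}]
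Let $F$ be a nonconstant coordinate of $v^*$, say the $i$th. It is locally Lipschitz by Lemma~\ref{gap}. Take $\kappa$, $n_0$ and $f_{n,\omega}$ from Lemma~\ref{parity}, and put $\hat f_{n,\omega}(u)=\lfloor\sqrt n\,u^i+\omega\rfloor\bmod2$. By \eqref{sq},
\[
\int_0^1\one\{f_{n,\omega}(x)\ne\hat f_{n,\omega}(u)\}\,d\omega\le\sqrt n\,|u^i-F(x)|\le\sqrt{nG(x,u)} .
\]
Suppose $n\Ls_\phi(h;\mm)<\eta_0^2$, and choose a policy with excess cost below $\eta_0^2/n$. By \eqref{ident}, Jensen's inequality and Fatou's lemma, \eqref{guess} holds for some $\omega$. As before, Lemma~\ref{info} yields \eqref{point}, now with $\eta_0^2/\Ls_\phi(h;\mm)$ on the left. The constants do not depend on $\phi$ or $h$. Integrate and use \eqref{budget}.
\end{proof}

\begin{remark}
The grid of \cite{BKPY} is one way to spend the budget. Take a small mesh $\Delta$ on a cube of side $C\log(1/\Delta)$, with an overflow bin. It uses order $\log(1/\Delta)$ bits. By Lemma~\ref{gap} and (F4), it achieves the profile $\sqrt h+\Delta$, whose integral is also of order $\log(1/\Delta)$. So the grid spreads its budget evenly over the dyadic periods between $\Delta^2$ and $1$.
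\end{remark}

\section{Learning: Q-Learning from Quantizer Symbols and Convergence to a Near Optimal Policy}\label{sec:learn}

\subsection{Analysis of Algorithm 1}

\begin{proof}[Proof of Theorem~\ref{learn}]
Write $\eps=\eps(h)$, $T_0=N_0h\ge1$ and $T=Nh$. Let $\iota=2$ for a quadratic model and $\iota=1$ otherwise.

\emph{Convergence.} During learning, the states at the starts of the working phases form a Markov chain. It has the Lyapunov function $\V$. Each transition ends with at least one time unit under $u_0$, so (F1) and (F4) give a minorization on sublevel sets. The chain is therefore positive Harris recurrent. Its invariant law $\pi$ is equivalent to Lebesgue measure and satisfies $\pi(\V)\le C$.

The record of a working phase is generated from its initial state by a fixed kernel. Hence the law of large numbers holds for bounded functions of the records. Histories of probability zero under $\pi$ almost surely never occur, either during learning or under a greedy policy. We ignore them.

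After $\nu$ visits, a table entry is the average of its $\nu$ targets. By backward induction on $k$, the table converges almost surely to the solution of
\[
Q^*(i,u)=\E_\pi\Big[\hat c_k+\min_{u'\in\U_h}Q^*(I_{k+1},u')\ \Big|\ I_k=i,\ \hat U_k=u\Big],\qquad Q^*(I_N,\cdot)=0 .
\]
The conditional law of the state given $I_k$ does not depend on the rule that selects actions from histories. So these are the dynamic programming equations of the $N$-stage problem with initial law $\pi$, information $I_k$ and actions in $\U_h$. The table is finite, so eventually every greedy action minimizes $Q^*$. From then on the greedy rule is optimal for that problem.

\emph{The $N$-stage value.} Consider the rule that plays $u_0$ at sampling times before $2$, and afterwards plays the point of $\U_h$ nearest to $v^*(\hat X_{kh})$. It uses only $I_k$. Since $\pi(\V)\le C$, the bound \eqref{l4} applies. Rounding the action changes $G$ by at most $C(1+|x|)\eps^2$. By Lemma~\ref{gap}, the optimal $N$-stage cost is at most
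\[
T(\rho^*+C\eps^\iota)+C .
\]

\emph{Ergodic cost.} Run the greedy policy of such a table, and let $\mu_0$ be the invariant law under the constant action $u_0$. By (F4), each working phase starts from a law within $Ce^{-T_0/C}$ of $\mu_0$ in total variation. The same is true of $\pi$. The cost of a working phase lies in $[0,\Lambda T]$, and a rest phase costs at most $\Lambda T_0$. The ergodic cost is therefore at most
\[
\rho^*+C\eps^\iota+Ce^{-T_0/C}+C\,\frac{1+T_0}T .
\]
Since $1/\eps\le T_0\le2/\eps$ and $T\ge\eps^{-3}$, the last two terms are at most $C\eps^2$.
\end{proof}

\subsection{Running Grid-Based Algorithms on One Bit}

The table of Algorithm~1 is exponential in $N$, and we prove no finite-time bound for it. A learner that knows the decoder can instead run any grid-based method, including that of \cite{BKPY}.

\begin{proposition}\label{transfer}
Let $\phi$ be as in Theorem~\ref{main}(ii). Consider an algorithm that generates an admissible control and that asks, at $n$ fixed sampling times $t\ge2$, which cube of the uniform grid of mesh $\Delta\le1$ contains $X_t$. Answer instead with the cube containing $\hat X_t$. Then the law of the whole run changes by at most $Cn(\eps(h)/\Delta)^{1/3}$ in total variation.
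\end{proposition}

\begin{proof}
We may assume $\eps(h)\le\Delta$. Drive both runs with the same randomness. They agree until the first query at which, in the original run, $X_t$ and $\hat X_t$ lie in different cubes. For any $y>0$, this requires that $|X_t-\hat X_t|>y$ or that $X_t$ is within $y$ of a face of the grid. By \eqref{l4} and \eqref{small}, the probability is at most $C\eps(h)/y+C\sqrt{y/\Delta}$. Take $y=\eps(h)^{2/3}\Delta^{1/3}$ and sum over the queries.
\end{proof}

For instance, Theorem~\ref{main}(ii) gives one bit for the profile $\eps(h)=2h^{1/3}$. With that bit, a high-probability guarantee for such a run carries over with the same physical learning time. The sampling rate needed is polynomial in $n$, $1/\Delta$ and the reciprocal of the added failure probability.

\section{Conclusion}

Under (A1)--(A3), two constraints describe, up to constants, the nondecreasing worst-case loss profiles that a fixed $m$-bit quantizer can achieve: $\eps(h)\ge\sqrt h$ and $\int_0^1\eps(h)^{-2}dh\le m$. One bit therefore suffices to approach the fully observed optimum, and model-free Q-learning finds the required policies. The constants in our construction are large, and the bins have structure at all scales. We have not treated discounted costs or controlled diffusion matrices. It remains open whether the optimal loss at a prescribed period $h$ can be learned in time polynomial in $1/h$.

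\end{document}
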